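# Parameter Tuning on a Subsample for Stable First-Order Solvers of Structured Linear Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

First-order linear programming solvers such as (cu)PDLP target instances so large that solving a training set of them is impractical. We prove that, for structured LPs, the solver can be tuned on a random piece of the one instance to be solved.

We consider LPs with bounded data whose variables and constraints are indexed by all tuples of $N$ entities according to a fixed template, as in transportation and quadratic assignment relaxations. With high probability, the sub-LP on $k$ random entities reproduces the squared residuals and objective values of $T$ primal-dual hybrid gradient (PDHG) steps to accuracy $\varepsilon$. This holds simultaneously for all sequences of bounded blockwise step sizes and restarts that amplify errors by at most $\Lambda$ on both LPs. The sample size $k$ is polynomial in $T$, $\Lambda$ and $1/\varepsilon$, and independent of $N$. The factor $\Lambda$ is constant when the steps stay a fixed margin below the classical limit and their logarithms have bounded total variation. In general it can be exponential in $T$, and a power of $\Lambda$ is necessary.

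It follows that the best such sequence for the subsample, replayed on the full LP with a slightly relaxed tolerance, is as fast as the best one chosen in hindsight for the full LP. If the solver's internal measurements are slightly randomized, the expected performance of every adaptive rule within this class transfers too, however many hyperparameters it has. For random LPs with other sparsity patterns, we give conditions under which one training instance of the same size suffices.

## 1 Introduction

The largest linear programs (LPs) arising in applications are increasingly solved by first-order methods on GPUs. The leading family consists of PDLP [2], cuPDLP [3] and cuPDLPx [4]. Each wraps the primal-dual hybrid gradient (PDHG) iteration [5] in feedback rules that choose step sizes, primal weights and restarts. Performance depends heavily on these rules.

Prasad and Sharma [1] gave generalization guarantees for tuning them. For two PDLP hyperparameters, their bound on the number of training instances grows quadratically with the dimension of the LP and as the power $4.6$ of the iteration budget. The training instances come from the test distribution, so each is as expensive as the problem one wants to solve. They leave three directions open: reaching larger instances, selecting parameters per instance, and designing the rules themselves beyond a few preset hyperparameters.

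Experiments suggest that much less data is needed. Sul, Oshin and Theodorou [7] train a PDHG controller on small transportation LPs and apply it successfully to LPs 400 times larger. We are not aware of a guarantee of this kind for PDLP or its relatives. Two obstacles stand in the way. A step-by-step Lipschitz analysis lets sampling errors grow exponentially with the number of iterations. Also, restart decisions are discontinuous, so nearly identical instances can follow different execution paths.

In this paper we overcome both obstacles for structured LPs and stable runs. The resulting guarantee addresses all three directions. The training data is a piece of the test instance, its size does not depend on the size of that instance, and the conclusion is uniform over feedback rules of any complexity.

**Our contributions** In Section 2, we separate the solver's rules from the *schedule* of steps and restarts that they produce. Two LPs are *twins* if every schedule in a given class yields nearly the same measurements on both. In Section 3, we show that a twin is enough for tuning. One can replay its best schedule at a slightly relaxed tolerance. One can also transfer the feedback rule itself, provided small random noise is added to its measurements.

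In Section 4, we prove our main result (Theorem 4.5). Take any LP with bounded data built from a fixed template. With probability $1-\delta$, the sub-LP on
$$k=O\!\left(\frac{(B\Lambda T)^{10}\,T^3}{\varepsilon^2}\log\frac{B\Lambda T}{\varepsilon\delta}\right)$$
random entities is its $\varepsilon$-twin for all $T$-step schedules that have steps and coefficients bounded by $B$ and are $\Lambda$-stable on both LPs. The data may be adversarial. We assume nothing about conditioning, degeneracy or the size of the solution, and the exponents do not depend on the template. The key step shows that stable PDHG iterates cannot concentrate on tuples involving a few entities.

In Section 5, we turn to random LPs without a template. One training instance of the same size suffices for stable schedules on large LPs with bounded variables and locally generated data. For Gaussian perturbations of the objective and right-hand side, we obtain a bound on the fixed-point error with no explicit dependence on $T$.

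Our results do not subsume those of [1], which are distribution-free and concern exact iteration counts. Our exponents are too large to explain experiments quantitatively. For PDLP's line search, which can exceed the classical step limit, our sample size is independent of the instance size but exponential in $T$.

**Related work** Appendix A discusses work on size generalization and subsampling, and credits the techniques we borrow.

## 2 Problem Formulation and Background

We write an LP in saddle point form,
$$\min_{x\in X}\max_{y\in Y}\ \langle c,x\rangle-\langle y,Kx\rangle+\langle q,y\rangle .$$
Here $X$ is a box, and $Y$ is a product of copies of $\mathbb R$ for equalities and $\mathbb R_{\ge0}$ for inequalities. To compare LPs of different sizes, we give each coordinate a weight $\mu_i>0$ and use $\langle v,v'\rangle=\sum_i\mu_iv_iv_i'$. Norms and the adjoint $K^*$ refer to this inner product. Scaling coordinate $i$ by $\sqrt{\mu_i}$ recovers the Euclidean form.

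Put $z=(x,y)$, $Z=X\times Y$, $g=(-c,q)$ and $Mz=(K^*y,Kx)$. The coordinates are grouped into a fixed number of primal and dual *blocks*. The *data* of a coordinate are its block, its entry of $g$ and its interval in $Z$. An LP is *normalized* if every block has total weight at most one, and the entries of $g$ and the finite endpoints of $Z$ lie in $[-1,1]$.

Let $\lambda$ be the projection of $c-K^*y$ onto the cone of vectors for which $\min_{x'\in X}\langle\lambda,x'\rangle$ is finite. Define
$$\mathtt{pfeas}=\|\operatorname{proj}_Y(q-Kx)\|,\qquad \mathtt{dfeas}=\|c-K^*y-\lambda\|,$$
$$\mathtt{pobj}=\langle c,x\rangle,\qquad \mathtt{dobj}=\langle q,y\rangle+\min_{x'\in X}\langle\lambda,x'\rangle .$$
In these units, PDLP's termination test at tolerance $\tau$ is $\mathtt{err}(z)\le\tau$, where
$$\mathtt{err}(z)=\max\left\{\frac{\mathtt{pfeas}}{1+\|q\|},\ \frac{\mathtt{dfeas}}{1+\|c\|},\ \frac{|\mathtt{pobj}-\mathtt{dobj}|}{1+|\mathtt{pobj}|+|\mathtt{dobj}|}\right\}.$$

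**PDHG schedules** Fix $B\ge3$. A *schedule* specifies two things for each step $t$:

- a diagonal step matrix $H_t$ that is constant on blocks, with entries in $(0,B]$;
- coefficients of total absolute value at most $B$ that express the input $w^t$ as a linear combination of the earlier points $z^s,w^s$ with $s<t$. In particular, $w^1=0$.

The *run* of the schedule on an LP is
$$z^t=\operatorname{proj}_Z\big(w^t+H_t(g+D(w^t,z^t))\big),\qquad D(w,z)=\big(K^*w_y,\,-K(2z_x-w_x)\big).\tag{1}$$
This is one PDHG step from $w^t$, with the primal part computed first. Step size $\eta$ and primal weight $\omega$ correspond to primal steps $\eta/\omega$ and dual steps $\eta\omega$.

Averaging, restarts, reflection and Halpern anchoring are all choices of coefficients. A rejected line-search trial is a step whose output is never used. Thus every execution of PDLP's main loop with bounded steps follows some schedule. Blockwise preconditioning is part of the schedule. Any other preconditioning is regarded as part of the LP.

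**Stability** Given any sequence $\tilde z^1,\tilde z^2,\dots$, form $\tilde w^t$ using the schedule's coefficients. The *defect* $d^t$ of the sequence is the left side of (1) minus the right side, evaluated at $(\tilde w^t,\tilde z^t)$.

**Definition 2.1.** Let $\Lambda\ge1$. A schedule is *$\Lambda$-stable* for $K$, or for an LP with matrix $K$, if for every $g$, every nonempty closed box $Z$, every sequence $\tilde z$ and every step $t$,
$$\max\{\|\tilde z^t-z^t\|,\|\tilde w^t-w^t\|\}\le\Lambda\sum_{s\le t}\|d^s\|.$$

For $\gamma\in(0,1)$, call a schedule *$\gamma$-safe* for $K$ if:

- its steps lie in $[1/B,B]$ and $\|H_{t,y}^{1/2}KH_{t,x}^{1/2}\|\le1-\gamma$ for all $t$;
- each $w^t$ is a convex combination of $0$ and the points $z^s$, $w^s$, $2z^s-w^s$ with $s<t$.

For scalar steps, the norm condition is the classical $\eta\|K\|<1$ with a margin. It is satisfied by cuPDLPx when its active-set step boost is off [4].

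**Lemma 2.2.** *Let $\bar\kappa=\max\{1,\|K\|\}$.*

1. *Every schedule of length $T$ is $(CB\bar\kappa)^{3T}$-stable, for an absolute constant $C$.*
2. *Suppose a $\gamma$-safe schedule changes its steps $S$ times and has variation $V=\sum_{t\ge2}\|\log H_t-\log H_{t-1}\|$. Whatever its length, it is $\Lambda$-stable with*
$$\Lambda=9B^2\bar\kappa\,\gamma^{-1/2}\min\{\exp(V/(2\gamma)),\ \gamma^{-S/2}\exp(V/2)\}.$$

The proof is in Appendix B. For fixed $B$, $\bar\kappa$ and $\gamma$, part 2 gives $\Lambda=O(1)$ when $V=O(1)$, and $\Lambda=\operatorname{poly}(T)$ when $S=O(\log T)$.

**Readouts** A *probe* is a linear combination of the points $z^t,w^t$ of a run, with coefficients of total absolute value at most $2$. Iterates, averages and their differences are probes. A *local map* has the form
$$\phi(v)_i=\varphi\big(v_i,(Mv)_i;\ \text{data of }i\big),$$
where $\varphi$ is $1$-Lipschitz in each of its first two arguments and $|\varphi(0,0;\cdot)|\le1$. A *readout* is a function $v\mapsto\langle\phi(v),\phi'(v)\rangle$ for two local maps $\phi,\phi'$.

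On normalized LPs, the following are readouts, as are their restrictions to a block:
$$\mathtt{pfeas}^2,\quad\mathtt{dfeas}^2,\quad\mathtt{pobj},\quad\mathtt{dobj},\quad\|c\|^2,\quad\|q\|^2,\quad\|v\|^2,\quad\langle v,Mv\rangle .$$
They determine PDLP's line search, restart tests, weight updates and termination. We fix a finite list of readouts containing these. From now on, $C$ denotes a constant that depends only on this list, the number of blocks and, in Section 4, the template.

**Definition 2.3.** Two normalized LPs with the same list of blocks are *$\varepsilon$-twins* for a class $\Pi$ of schedules if, for every schedule in $\Pi$ and every choice of probe coefficients, all readouts on the two LPs differ by at most $\varepsilon$.

## 3 Tuning on a Twin Instance

In this section we give two ways to use a twin. Neither requires the solver's rules to be continuous.

A *plan* is a schedule in $\Pi$ together with a convex combination of its iterates $z^t$, which is its output. The error of a plan on an LP is the value of $\mathtt{err}$ at its output.

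**Lemma 3.1 (Replay).** *Let $\mathcal I$ and $\hat{\mathcal I}$ be $\varepsilon$-twins for $\Pi$, with $\varepsilon\le1$. A plan with error at most $\tau\le1$ on one of them has error at most $\tau+4\sqrt\varepsilon$ on the other.*

*Suppose further that $\tau+4\sqrt\varepsilon\le1$ and that some plan of length $t$ has error at most $\tau$ on $\mathcal I$. Then a shortest plan with error at most $\tau+4\sqrt\varepsilon$ on $\hat{\mathcal I}$ has length at most $t$, and its error on $\mathcal I$ is at most $\tau+8\sqrt\varepsilon$.*

*Proof.* Each ratio in $\mathtt{err}$ has the form $a/(1+b)$ with $a,b\ge0$. Passing to the twin changes $a$ and $b$ by at most $2\sqrt\varepsilon$ each. So $a\le\tau(1+b)$ implies $a'\le\tau(1+b')+4\sqrt\varepsilon$, which is the first claim. The second follows by applying the first in both directions. ∎

The competing plan may be the one executed on $\mathcal I$ by any adaptive solver, with hyperparameters chosen for $\mathcal I$ in hindsight, as long as its schedule lies in $\Pi$. The first claim also shows that a plan found on the twin transfers no matter how it was found.

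To transfer the rules themselves, we randomize their inputs slightly. A *dithered controller* is any randomized program that sees the LP only through at most $Q$ readouts of probes. Each answer comes with independent noise, uniform on $[-\nu,\nu]$. Between queries, the controller extends its schedule, keeping it in $\Pi$ whatever the answers are. For example, one may run PDLP's rules on noisy readouts with any hyperparameters, and stop if they would leave $\Pi$.

The cost of a controller $\mathcal A$ is any fixed function of its transcript with values in $[0,T]$. The natural choice is the number of steps if the noisy termination test passes, and $T$ otherwise. Let $u_{\mathcal A}(\mathcal I)$ be the expected cost.

**Lemma 3.2 (Transfer of controllers).** *If $\mathcal I$ and $\hat{\mathcal I}$ are $\varepsilon$-twins for $\Pi$, then every dithered controller satisfies*
$$|u_{\mathcal A}(\mathcal I)-u_{\mathcal A}(\hat{\mathcal I})|\le TQ\varepsilon/(2\nu).$$

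*Proof.* Run the controller on both LPs with the same internal randomness. As long as the transcripts agree, both runs have the same schedule and make the same next query. The true answers differ by at most $\varepsilon$. The noisy answers can therefore be coupled to be equal except with probability $\varepsilon/(2\nu)$. The full transcripts then agree except with probability $Q\varepsilon/(2\nu)$. ∎

No pseudo-dimension appears here. A class of controllers may be arbitrarily rich, but each of them produces a schedule, and a schedule has only $O(T^2)$ parameters.

## 4 Tuning on a Subsample

In this section we show that a structured LP has a small twin, which can be found by uniform sampling.

**Definition 4.1.** A *template* lists finitely many blocks, each with an *arity* at most $r$, and finitely many *terms*. A term consists of a dual block $a$, a primal block $b$, an integer $m$, and two sequences $I,J$ that together cover $[m]$. Each sequence has distinct entries, and their lengths are the arities of $a$ and $b$.

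An *instance* on a set $\Omega$ of $N$ entities is a normalized LP of the following form. A block of arity $j$ has one coordinate, of weight $N^{-j}$, for each tuple in $\Omega^j$, and
$$\langle y,Kx\rangle=\sum_{\text{terms}}\mathbb E_{e\in\Omega^m}\big[\kappa(e)\,y_a(e_I)\,x_b(e_J)\big].$$
Here $e$ is uniform, and each term has its own arbitrary coefficient function $\kappa:\Omega^m\to[-1,1]$.

For example, let $x(i,j)$ be $N$ times the shipment from supplier $i$ to customer $j$. The transportation LP becomes
$$\min_{x\ge0}\ \mathbb E_{i,j}\,c(i,j)x(i,j)\quad\text{subject to}\quad \mathbb E_j\,x(i,j)\le\mathrm{supply}(i),\quad \mathbb E_i\,x(i,j)\ge\mathrm{demand}(j).\tag{2}$$
In the original shipment variables, keeping a schedule fixed as $N$ grows means scaling $\eta\propto N^{-1/2}$ and $\omega\propto N^{1/2}$. Other examples are the Adams–Johnson relaxation of quadratic assignment, relaxations with triangle inequalities, and two-stage stochastic programs with stages of fixed size.

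Safety can be certified from the template alone. Let $\bar K_{ab}$ count the terms joining blocks $a$ and $b$. Then $|\langle y,Kx\rangle|\le\sum_{a,b}\bar K_{ab}\|y_a\|\|x_b\|$. So a schedule that is $\gamma$-safe for the small matrix $\bar K$ is $\gamma$-safe for every instance. For (2) this loses nothing, since vectors that are constant on blocks attain the bound.

To form the *$k$-subsample* $\hat{\mathcal I}$ of an instance $\mathcal I$, draw $\xi_1,\dots,\xi_k$ independently and uniformly from $\Omega$. For $f:\Omega^m\to\mathbb R$, define
$$(\iota f)(i_1,\dots,i_m)=f(\xi_{i_1},\dots,\xi_{i_m}).$$
Then $\hat{\mathcal I}$ is the instance on $[k]$ obtained by applying $\iota$ to all data and coefficients. Hats denote objects that belong to it.

### 4.1 Stable Iterates Are Spread Out

A sample is misleading if the iterates concentrate on tuples that it misses. Stability bounds their mean square but does not directly prevent this. We will use that the coordinates involving given entities run a PDHG iteration of their own, with the other coordinates supplying a small defect.

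The operator $M$ is a sum of at most $C$ *elementary operators* between blocks, each of the form
$$(Af)(e_I)=\mathbb E[\kappa(e)f(e_J)\mid e_I].$$
Indeed, taking the adjoint only exchanges $I$ and $J$.

Set $L=C_1B\Lambda T$, where $C_1$ is a sufficiently large constant depending on the template. For $f:\Omega^m\to\mathbb R$, define
$$\|f\|_*=\max_{U\subseteq[m]}\ \max_{e_U}\ L^{-|U|}\,\mathbb E[f(e)^2\mid e_U]^{1/2}.$$
For a vector, take the maximum over its blocks. This norm is monotone in $|f|$. It does not increase when dummy arguments are added or, by Jensen's inequality, when arguments are averaged out. Hence
$$\|Af\|_*\le\|f\|_*,\qquad\|\phi(v)\|_*\le1+C\|v\|_*.\tag{3}$$

**Lemma 4.2.** *If a schedule of length at most $T$ is $\Lambda$-stable for an instance, then its run satisfies $\|z^t\|_*,\|w^t\|_*\le L$ for all $t$.*

*Proof.* Let $E$ be a multiset of $j\le r$ entities. Let $R_E$ keep the coordinates whose tuple contains $E$, counting multiplicity, and set the other coordinates to zero. A uniform tuple of length at most $r$ contains $E$ with probability at most $(r/N)^j$.

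We first bound the effect of the other coordinates. We claim that every elementary operator satisfies
$$\|R_EA(1-R_E)f\|\le\sum_{E'\subsetneq E}(r/N)^{(j-|E'|)/2}\,\|R_{E'}f\|.\tag{4}$$
Write $(1-R_E)f=\sum_{E'\subsetneq E}f_{E'}$, where $f_{E'}$ is the restriction of $f$ to tuples whose multiset intersection with $E$ is exactly $E'$. By Jensen's inequality,
$$\|R_EAf_{E'}\|^2\le\mathbb E\big[f_{E'}(e_J)^2\,\mathbf 1\{E\subseteq e_I\}\big].$$
Whenever the integrand is nonzero, the entities in $E\setminus E'$ must occur in $e_{I\setminus J}$. That tuple is independent of $e_J$. The expectation is therefore at most $(r/N)^{j-|E'|}\|R_{E'}f\|^2$, which proves (4).

Now put
$$a_j=N^{j/2}\max_{|E|=j}\ \max_t\ \max\{\|R_Ez^t\|,\|R_Ew^t\|\}.$$
Fix $E$ with $|E|=j$. Let $Z_E$ be the box that agrees with $Z$ on the coordinates kept by $R_E$ and equals $\{0\}$ elsewhere. We compare two sequences for the problem $(K,g,Z_E)$.

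The sequence $R_Ez^t$ has inputs $R_Ew^t$. By (1) and (4), its defect has norm at most
$$B\,\big\|R_ED\big((1-R_E)w^t,(1-R_E)z^t\big)\big\|\le CBN^{-j/2}\max_{i<j}a_i ,$$
and the defect is zero when $j=0$. The zero sequence has defect of norm $\|\operatorname{proj}_{Z_E}(H_tg)\|\le CBN^{-j/2}$, because the LP is normalized.

By stability, both sequences are close to the exact run for $(K,g,Z_E)$. The triangle inequality gives
$$a_j\le CB\Lambda T\max\{1,a_0,\dots,a_{j-1}\}.$$
For large enough $C_1$, induction yields $a_j\le L^{j+1}$.

Finally, fix the entries $e_U$ of a tuple and let $E$ be their multiset. For each block $b$,
$$\mathbb E[z_b^t(e)^2\mid e_U]\le N^{|U|}\|R_Ez^t\|^2\le L^{2|U|+2}.$$
The same bound holds for $w^t$. ∎

Next we show that spread functions are sampled accurately. For $F:\Omega^m\to\mathbb R$, let $\hat{\mathbb E}F$ be the average of $\iota F$ over $[k]^m$.

**Lemma 4.3.** *Suppose $\mathbb E[\,|F|\mid e_U]\le\alpha L^{2|U|}$ for all $U$ and $e_U$. Suppose also that there are $\ell$ disjoint nonempty groups of arguments such that averaging $F$ over any one group gives the zero function. If $p\ge2$ is even and $mpL^4\le k$, then with probability at least $1-2^{-p}$,*
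$$|\hat{\mathbb E}F|\le2^{m+1}\alpha\,(mpL^4/k)^{\ell/2}.$$

*Proof.* The $p$th moment of $\hat{\mathbb E}F$ is the expectation of a product of $p$ copies of $\iota F$, evaluated at $mp$ independent uniform indices in $[k]$. Order these positions factor by factor. Call a position a *repeat* if its index has occurred earlier. Fix the indices, and let $j$ be the number of repeats.

At most $2j$ positions share their index with another position. If $2j<\ell p$, then some group in some factor has only indices that occur exactly once. Averaging over the corresponding $\xi_i$ makes the expectation zero.

Otherwise, reveal the sampled entities factor by factor. In a factor with $j'$ repeats, at most $2j'$ positions have an index that also occurs in an earlier factor or elsewhere in the same factor. The remaining positions carry fresh independent entities. So the conditional mean of this factor's absolute value is at most $\alpha L^{4j'}$. The expectation of the product is thus at most $\alpha^pL^{4j}$.

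A given set of $j$ positions consists of repeats with probability at most $(mp/k)^j$. Summing over the at most $2^{mp}$ sets with $j\ge\ell p/2$ bounds the moment by $2^{mp}\alpha^p(mpL^4/k)^{\ell p/2}$. Markov's inequality completes the proof. ∎

**Lemma 4.4.** *Let $p\ge2$ be even, $\zeta\in(0,1]$ and $k\ge3rpL^4/\zeta^2$. For fixed vectors $v,v'$, with probability at least $1-C2^{-p}$,*
$$|\langle\iota v,\iota v'\rangle-\langle v,v'\rangle|\le C\zeta\|v\|_*\|v'\|_*\qquad\text{and}\qquad\|\hat M\iota v-\iota Mv\|\le C\zeta\|v\|_*.$$

*Proof.* For the first bound, blocks of arity zero contribute no error. In each other block, apply Lemma 4.3 to $F=v_bv_b'-\mathbb E[v_bv_b']$ with $\ell=1$. By Cauchy–Schwarz, we may take $\alpha=2\|v\|_*\|v'\|_*$.

For the second bound, consider one elementary operator $A$ acting on a block $f$ of $v$. If $J\subseteq I$, then $\hat A\iota f=\iota Af$. Otherwise, set
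$$G(e_I,e_{J\setminus I})=\kappa(e)f(e_J)-(Af)(e_I),$$
so that $\|G\|_*\le2\|f\|_*$. Expanding the square gives
$$\|\hat A\iota f-\iota Af\|^2=\hat{\mathbb E}F,\qquad F(e_I,e',e'')=G(e_I,e')\,G(e_I,e'').$$
The function $F$ has at most $3r$ arguments, and it averages to zero over $e'$ and over $e''$. Apply Lemma 4.3 with $\ell=2$ and $\alpha=4\|f\|_*^2$, take square roots, and sum over the elementary operators. ∎

### 4.2 Main Size Generalization Bound

**Theorem 4.5 (A subsample is a twin).** *For every template there is a constant $C$ with the following property. Let $\mathcal I$ be any instance, on any number of entities, let $\varepsilon,\delta\in(0,1)$, and let*
$$k\ge C\,\frac{(B\Lambda T)^{10}\,T^3}{\varepsilon^2}\,\log\frac{B\Lambda T}{\varepsilon\delta}.\tag{5}$$
*With probability at least $1-\delta$, the instance $\mathcal I$ and its $k$-subsample are $\varepsilon$-twins for the class of all schedules of length at most $T$ that are $\Lambda$-stable for both.*

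*Proof.* Put $\zeta=\varepsilon/(C_2L^3)$ for a large constant $C_2$.

*Step 1: uniform sampling bounds.* Consider all pairs consisting of a schedule of length at most $T$ that is $\Lambda$-stable for $\mathcal I$, and a choice of probe coefficients. This set does not depend on the sample. We claim that, with probability at least $1-\delta$, every resulting probe $v$ on $\mathcal I$ and every readout satisfy
$$\|\hat M\iota v-\iota Mv\|\le CL\zeta,\qquad|\langle\iota\phi(v),\iota\phi'(v)\rangle-\langle\phi(v),\phi'(v)\rangle|\le CL^2\zeta.\tag{6}$$
We include the pairs $(\phi,\phi)$ and $(\phi',\phi')$ in the second bound.

Lemma 4.2 and (3) give $\|v\|_*,\|\phi(v)\|_*\le CL$. For one fixed probe, (6) therefore follows from Lemma 4.4, with failure probability $C2^{-p}$.

A schedule and a probe are described by $O(T^2)$ numbers in $[-B,B]$. Elementary operators, coordinatewise projections and $\iota$ are all nonexpansive in the maximum norm. By induction on (1), each probe is bounded by $(CB)^{O(T)}$ in that norm, and is $(CB)^{O(T)}$-Lipschitz in the parameters. So the left sides of (6) are also $(CB)^{O(T)}$-Lipschitz in the parameters, for every sample.

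For each length, choose a net of mesh $\zeta(CB)^{-O(T)}$ inside our set of pairs. The logarithm of the total number of net points is $O(T^3\log(L/\varepsilon))$. A union bound with an even $p=O(T^3\log(L/(\varepsilon\delta)))$ proves (6) on the net, and the Lipschitz bound extends it to all pairs. The requirement $k\ge3rpL^4/\zeta^2$ follows from (5).

*Step 2: comparison of the runs.* Assume (6). Fix a schedule that is $\Lambda$-stable for both instances, and let $z^t$ be its run on $\mathcal I$. The map $\iota$ commutes with linear combinations, blockwise steps and coordinatewise projections. Thus the sequence $\iota z^t$ on $\hat{\mathcal I}$ has inputs $\iota w^t$, and its defect has norm at most
$$B\,\|\hat D(\iota w^t,\iota z^t)-\iota D(w^t,z^t)\|\le CBL\zeta .$$
Here we used (6) for the probes $w^t$ and $z^t$. Let $v$ and $\hat v$ be corresponding probes of the exact runs on the two instances. Stability on $\hat{\mathcal I}$ gives
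$$\|\hat v-\iota v\|\le CB\Lambda TL\zeta\le CL^2\zeta.$$

*Step 3: comparison of the readouts.* Since $\|\hat M\|\le C$, the last bound and (6) give $\|\hat M\hat v-\iota Mv\|\le CL^2\zeta$. Local maps are Lipschitz and the subsample inherits its data, so
$$\|\hat\phi(\hat v)-\iota\phi(v)\|\le CL^2\zeta .$$
By (6) we also have $\|\iota\phi(v)\|\le CL$. The same bounds hold for $\phi'$. Using (6) once more,
$$|\langle\hat\phi(\hat v),\hat\phi'(\hat v)\rangle-\langle\phi(v),\phi'(v)\rangle|\le C(L^3\zeta+L^4\zeta^2+L^2\zeta).$$
This is at most $\varepsilon$ when $C_2$ is large enough. ∎

Lemmas 3.1 and 3.2 now give our tuning guarantee.

**Corollary 4.6 (Instance-specific tuning).** *Let $\Pi$ consist of schedules of length at most $T$ that are $\Lambda$-stable for all instances of a template. Let $\mathcal I$ be an instance, let $k$ satisfy (5), and let $\tau\ge0$ satisfy $\tau+4\sqrt\varepsilon\le1$. With probability at least $1-\delta$, both of the following hold.*

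1. *If some plan reaches error $\tau$ on $\mathcal I$ in $t$ steps, then a shortest plan reaching error $\tau+4\sqrt\varepsilon$ on the subsample reaches error $\tau+8\sqrt\varepsilon$ on $\mathcal I$ in at most $t$ steps.*
2. *In any family of dithered controllers for $\Pi$, a controller with least expected cost on the subsample is within $TQ\varepsilon/\nu$ of the least expected cost on $\mathcal I$.*

Nothing is run on $\mathcal I$ during tuning. We do not claim that the search for a shortest plan takes polynomial time.

The small instance may also be generated independently. Call a family of random instances $\mathcal I_1,\mathcal I_2,\dots$ *consistent* if restricting $\mathcal I_N$ to any $k$ distinct entities, in any order, gives a copy of $\mathcal I_k$, and restrictions to disjoint sets are independent. Transportation with i.i.d. bounded supplies, demands and costs is an example.

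**Corollary 4.7.** *Let $\Pi$ and $k$ be as in Corollary 4.6. In a consistent family, for every $N\ge k$, independent copies of $\mathcal I_k$ and $\mathcal I_N$ are $2\varepsilon$-twins for $\Pi$ with probability at least $1-2\delta$.*

*Proof.* Take independent subsamples of sizes $k$ and $N$ from $\mathcal I_{N'}$. Both are $\varepsilon$-twins of $\mathcal I_{N'}$ with probability at least $1-2\delta$. Conditioned on all $k+N$ sampled entities being distinct, they are independent copies of $\mathcal I_k$ and $\mathcal I_N$. Let $N'\to\infty$. ∎

These results save work when the number of iterations needed is small compared with $N$. The next proposition, proved in Appendix C, gives a natural family where that number does not grow with $N$.

**Proposition 4.8.** *Consider a feasible instance of (2) with supplies and demands in $[0,1]$, locations in the unit square, and costs equal to distance divided by $\sqrt2$. For $\tau\in(0,1]$, averaged PDHG with all steps equal to $1/2$ reaches error $\tau$ in $O(\tau^{-5})$ steps.*

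For these LPs we may therefore take $T=O(\tau^{-5})$ in Corollary 4.6. Fix $B$, $V$ and $\gamma\le1/4$, and let $\tau\le1/2$. With probability $1-\delta$, a sample of $\operatorname{poly}(1/\tau)\log(2/\delta)$ entities yields a plan with error at most $2\tau$. This plan is no longer than any $\gamma$-safe plan with variation at most $V$ and error at most $\tau$.

### 4.3 Stability Is Necessary

By Lemma 2.2(1), a sample of size exponential in $T$ works for all bounded schedules. This cannot be improved to a subexponential size, even for safe steps, if the primal weight may oscillate freely. In particular, a power of $\Lambda$ must appear in (5).

**Proposition 4.9.** *Consider PDHG with $w^{t+1}=z^t$ and with primal and dual steps that either (a) both equal $2$, or (b) alternate between $(2,\frac14)$ and $(\frac14,2)$. There is a template for which (b) is $\frac14$-safe and the following holds. For every large even $T$, there is an instance such that, for every $k\le2^{T-1}$, its $k$-subsample is with probability at least $1/2$ not a $1$-twin for either schedule of length $T$.*

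*Proof.* Take free variables $x(i)$, objective zero, and constraints $x(i)=q(i)$ on $N=2^T$ entities. Let $q$ equal $1$ at one entity and $0$ elsewhere. With probability at least $1/2$, the sample misses this entity. All residuals on the sample are then zero.

At the special entity, a step with sizes $(\eta_x,\eta_y)$ multiplies $(x-1,y)$ by
$$\begin{pmatrix}1&\eta_x\\-\eta_y&1-2\eta_x\eta_y\end{pmatrix}.$$
In case (a), this matrix has eigenvalues $-3\pm2\sqrt3$. In case (b), the product over two steps is $\begin{pmatrix}15/16&2\\-2&-4\end{pmatrix}$. It has trace $-49/16$ and determinant $1/4$, so one eigenvalue is below $-2.9$.

In neither case is the initial vector $(-1,0)$ an eigenvector. After $T$ steps on the full instance, $\mathtt{pfeas}^2+\mathtt{dfeas}^2=((x-1)^2+y^2)/N$ is therefore at least a positive constant times $(2.9/2)^T$. This exceeds $2$ for large $T$. ∎

## 5 Tuning on One Instance without a Template

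The experiments in [1] also use random auction LPs and random perturbations of a fixed LP. For models of these two kinds, we show that a single large training instance is enough. Proofs are in Appendix D.

**Theorem 5.1 (Locally generated LPs).** *Consider a normalized LP with fixed coordinates and blocks, and all weights equal to $1/n$, that is a function of $n$ independent random variables. Let $\Pi$ be a class of schedules of length at most $T$, and let $\Delta\ge1$, $\varepsilon\in(0,1)$ and $\delta\in(0,1/3)$. Suppose the following hold on an event $\mathcal G$ of probability at least $1-\delta$.*

1. *All primal variables have finite bounds, and every row of $M$ has $\ell_1$ norm at most $\Delta$.*
2. *Every schedule in $\Pi$ is $\Lambda$-stable.*
3. *If two outcomes in $\mathcal G$ differ in $h$ of the random variables, then at most $\Delta h$ coordinates have different data or different rows of $M$.*

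*If $n$ exceeds a fixed polynomial in $B,\Delta,\Lambda,T,1/\varepsilon$ and $\log(1/\delta)$, then two independent draws are $\varepsilon$-twins for $\Pi$ with probability at least $1-3\delta$.*

Conditions 1 and 3 hold for set-packing relaxations with independent bids, on the event that bundle sizes and the numbers of bids per item are at most $\Delta/3$.

For Gaussian perturbations, a short extra phase removes the explicit dependence on $T$. Fix $K$, $Z$ and a step matrix $H$ with entries in $[1/B,B]$ and $\|H_y^{1/2}KH_x^{1/2}\|<1$. Let $J_g$ be the corresponding PDHG step, and put $P=H^{-1}+M$. We measure progress by the fixed-point error $\mathtt{fp}_g(z)=\|z-J_gz\|_P$, which cuPDLPx uses for restarts [4].

Let $v_\pi(g)$ be the output of a plan $\pi$ of length $t$. Given $\beta\in(0,1]$, let $v_\pi^+(g)$ be the result of $W=\lceil\beta t\rceil$ further Halpern steps,
$$u_0=v_\pi(g),\qquad u_{j+1}=\tfrac1{j+2}u_0+\tfrac{j+1}{j+2}J_gu_j .$$

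**Theorem 5.2 (Perturbed LPs).** *Let $g$ and $g'$ be independent draws from a Gaussian distribution with arbitrary mean, whose variance in every unit direction is at most $\sigma^2$. Let $\mathcal P$ be a finite set of plans that are $\Lambda$-stable for $K$. With probability at least $1-\delta$, every $\pi\in\mathcal P$ satisfies*
$$\mathtt{fp}_{g'}\big(v_\pi^+(g')\big)\le\mathtt{fp}_g\big(v_\pi(g)\big)+\frac{20B^{3/2}\Lambda}{\beta}\,\sigma\sqrt{\log(|\mathcal P|/\delta)}.$$

With weights $1/n$ and independent noise of constant size in each entry, $\sigma=O(n^{-1/2})$. The term $\log|\mathcal P|$ is at most the number of bits needed to record a plan.

## 6 Conclusions and Future Research

We showed that stable PDHG-based solvers can be tuned on a random sub-LP of any bounded template instance. The sample size is independent of the instance size and polynomial in the iteration budget and the stability constant. The guarantee is instance-specific. It applies to arbitrary feedback rules within the stable class, through replay or dithering.

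Three questions remain. First, the exponents in (5) are probably far from optimal. Second, Proposition 4.9 rules out a polynomial bound for all schedules, but not for those that PDLP's line search produces on natural instances. Third, Theorem 5.1 compares sparse LPs of equal size only. Experiments show nearly constant iteration counts across auction LPs of different sizes [7], and we do not know whether polynomial-size twins exist there.

## A Additional Related Work

**Data-driven algorithm design and size generalization** The standard framework [8, 9] bounds the number of training instances drawn from the test distribution. Closest to our question is the work of Chatziafratis et al. [10], who introduce size generalization for algorithm selection and prove it for several clustering and max-cut algorithms. Earlier subsampling theorems concern the optimal values of dense constraint satisfaction problems and their relaxations [11, 12]. Theorem 4.5 concerns the solver's trajectory, uniformly over schedules.

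**Transfer across dimensions in machine learning** Continuity with respect to sampling or graph limits gives size transfer for neural networks and other functions [13, 14, 15]. Applying such a Lipschitz estimate to each PDHG step in turn loses a factor exponential in $T$. Hyperparameter transfer across network widths [16, 17] has the same practical aim as our work, in a different model.

**Techniques** The view of PDHG as a proximal point method is due to He and Yuan [18]. Step 2 of Theorem 4.5 is a coupling in the style of propagation of chaos [19]. The norm $\|\cdot\|_*$ is modeled on the conditions of Kim and Vu [20] and on global functions [21]. Lemma 4.3 uses the usual moment method for V-statistics. Randomizing the answers to queries so that two executions agree is an idea from replicable learning [22]. The Halpern potential in Appendix D comes from [23, 24], and related bounds without a fixed point appear in [25].

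## B Omitted Details from Section 2

*Proof of Lemma 2.2.* Let $J_t$ be the exact PDHG map at step $t$. The primal part of $\tilde z^t-J_t\tilde w^t$ is $d_x^t$. Its dual part differs from $d_y^t$ by at most $2B\bar\kappa\|d_x^t\|$ in norm. Hence
$$\|\tilde z^t-J_t\tilde w^t\|\le3B\bar\kappa\|d^t\|.\tag{7}$$
The map $J_t$ is $(CB\bar\kappa)^2$-Lipschitz, and forming $w^t$ multiplies the largest earlier error by at most $B$. Part 1 follows by induction.

For part 2, put $P_t=H_t^{-1}+M$. Safety gives $\gamma H_t^{-1}\preceq P_t\preceq2H_t^{-1}$. If $z=J_tw$, the optimality conditions for the projection in (1) read
$$P_t(w-z)\in-g+(-K^*z_y,Kz_x)+N_Z(z),$$
where $N_Z$ is the normal cone. The right side is a monotone operator of $z$. For two inputs with difference $w'$ and outputs with difference $z'$, we thus have $\langle w'-z',z'\rangle_{P_t}\ge0$. So both $J_t$ and $2J_t-\mathrm{id}$ are nonexpansive in the $P_t$-norm.

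For $t\ge2$, let $v_t=\|\log H_t-\log H_{t-1}\|$. Then
$$P_t-P_{t-1}=H_t^{-1}-H_{t-1}^{-1}\preceq\frac{\exp(v_t)-1}{\gamma}P_{t-1}.$$
Passing from the $P_{t-1}$-norm to the $P_t$-norm therefore costs a factor at most $\rho_t=(1+(\exp(v_t)-1)/\gamma)^{1/2}$.

Let $m_t$ be the largest $P_t$-distance between corresponding points $z^s$, $w^s$ or $2z^s-w^s$ of the two sequences, over $s\le t$. Set $m_0=0$ and $\rho_1=1$. Convexity of the norm, nonexpansiveness and (7) give
$$m_t\le\rho_tm_{t-1}+6B\bar\kappa\sqrt{2B}\,\|d^t\|.$$
Since $\|\cdot\|\le\sqrt{B/\gamma}\,\|\cdot\|_{P_t}$, the schedule is stable with constant $9B^2\bar\kappa\gamma^{-1/2}\prod_t\rho_t$.

Bernoulli's inequality gives $\rho_t^2\le\exp(v_t/\gamma)$. Also $\rho_t^2\le\exp(v_t)/\gamma$, and $\rho_t=1$ when $v_t=0$. These yield the two stated bounds. ∎

## C Additional Details from Section 4

*Proof of Proposition 4.8.* We first construct a feasible primal-dual pair with small gap and norm independent of $N$.

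The dual has nonnegative prices $u(i)$ and $v(j)$ with $v(j)-u(i)\le c(i,j)$. Start from an optimal solution, subtract $\min_iu(i)$ from all prices, and take positive parts. This preserves optimality, because total supply is at least total demand. Now $v\le1$, so we may also truncate $u$ at $1$. We obtain a dual optimum $y^\circ$ with entries in $[0,1]$.

Take a primal optimum that meets the demands exactly. Divide the square into $n_0=O(\tau^{-2})$ cells of diameter at most $\tau/8$. On each pair of cells, the shipments have marginals $a(i),b(j)\in[0,1]$ with a common mean $s$. Replace them by $a(i)b(j)/s$, or by zero if $s=0$. This preserves the marginals and has squared norm $\mathbb E[a^2]\mathbb E[b^2]/s^2\le1$. The resulting $x^\circ$ is feasible, costs at most $\tau/4$ more, and has norm at most $n_0$. So $z^\circ=(x^\circ,y^\circ)$ has norm at most $R=n_0+2$.

Let $(\bar x,\bar y)$ be the average of the first $t$ iterates. Put
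$$G=\langle c,\bar x\rangle-\langle q,\bar y\rangle,\qquad f=(K^*\bar y-c,\ q-K\bar x).$$
The ergodic bound of [6] says that $G+\langle z,f\rangle\le\|z\|_P^2/(2t)$ for all $z\in Z$, where $P=H^{-1}+M\succeq0$. Here $Z$ is the nonnegative orthant and $P\preceq4\,\mathrm{id}$. Feasibility of $z^\circ$ gives $G+\langle z^\circ,f\rangle\ge-\tau/4$.

If $f^+\ne0$, take $z=z^\circ+Rf^+/\|f^+\|$. This shows $R\|f^+\|\le\tau/4+8R^2/t$, which is at most $\tau/2$ for $t\ge32R^2/\tau$. Taking $z=0$ shows $G\le0$. Also $G\ge-\tau/4-R\|f^+\|\ge-\tau$. Since $\|f^+\|^2=\mathtt{pfeas}^2+\mathtt{dfeas}^2$, the error is at most $\tau$. ∎

## D Proofs from Section 5

### D.1 Proof of Theorem 5.1

Put $L=B\Delta\Lambda T$. We first bound the entries of a run on $\mathcal G$. As in Lemma 4.2, restrict the box and the run to a single coordinate, and compare with the zero sequence.

For a primal coordinate, the two defects have absolute values at most $2$ and $1$. So $|z_i^t|,|w_i^t|\le3\Lambda T$. For a dual coordinate, they are then at most $5B\Delta\Lambda T$ and $B$. So $|z_i^t|,|w_i^t|\le6B\Delta\Lambda^2T^2$. It follows that all entries of probes, of local maps and of $H_tD(w^t,z^t)$ are at most $CL^2$. This remains true if $D$ is formed from another LP in $\mathcal G$.

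Now take two outcomes in $\mathcal G$ at Hamming distance at most $h$, and put $\zeta=\sqrt{\Delta h/n}$. View the run on the first LP as a sequence for the second. Its defects vanish outside the coordinates where the LPs differ, so they have norm at most $CL^2\zeta$. By stability, probes differ by at most $C\Lambda TL^2\zeta$. Since $\|M\|\le\Delta$, local maps differ by at most $CL^3\zeta$, and readouts by at most $CL^5\zeta$.

Fix a schedule, probe and readout. Let $f$ be its value, and let $f_0$ be a median of $f$ conditioned on $\mathcal G$. The sets $\mathcal G\cap\{f\le f_0\}$ and $\mathcal G\cap\{f\ge f_0\}$ both have probability at least $1/4$. We use a standard consequence of the bounded differences inequality [26]: for $p\ge1$, a random outcome lies within Hamming distance $C\sqrt{np}$ of any set of probability at least $1/4$, except with probability $2^{-p}$. Therefore, outside an event of probability $2^{1-p}$, every outcome in $\mathcal G$ satisfies
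$$|f-f_0|\le CL^5\Delta^{1/2}(p/n)^{1/4}.$$

On $\mathcal G$, readouts are $(CB\Delta)^{O(T)}$-Lipschitz in the $O(T^2)$ parameters. The net argument of Theorem 4.5 applies with $p=O(T^3\log(L/(\varepsilon\delta)))$. For $n\ge CL^{20}\Delta^2p/\varepsilon^4$, it shows that two draws in $\mathcal G$ are $\varepsilon$-twins outside an event of probability $\delta$. The probability that either draw lies outside $\mathcal G$ is at most $2\delta$. ∎

### D.2 Proof of Theorem 5.2

We first show that, for every point $z$,
$$\mathtt{fp}_g(u_W)\le\mathtt{fp}_g(z)+\frac4W\|u_0-z\|_P.\tag{8}$$
In the proof of (8), all norms and inner products use $P$. By Appendix B, $J_g$ is nonexpansive. With $f_j=u_j-J_gu_j$, this means
$$\|f_{j+1}-f_j\|^2\le2\langle f_{j+1}-f_j,\ u_{j+1}-u_j\rangle.$$
The recursion gives two expressions for the increment:
$$u_{j+1}-u_j=\frac{u_0-u_{j+1}}{j+1}-f_j=\frac{u_0-u_j}{j+2}-\frac{j+1}{j+2}f_j.$$
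Pair the first with $f_{j+1}$ and the second with $f_j$, and multiply by $(j+1)(j+2)$. This shows that
$$j(j+1)\|f_j\|^2+2(j+1)\langle f_j,u_j-u_0\rangle$$
is nonincreasing in $j$. It starts at zero, so $\|f_W\|\le2\|u_W-u_0\|/W$.

Next, $\|J_gu_j-z\|\le\|u_j-z\|+\mathtt{fp}_g(z)$. By induction, $\|u_j-z\|\le\|u_0-z\|+j\,\mathtt{fp}_g(z)/2$. Combining the two estimates proves (8).

Now define
$$\Phi_\pi(g)=\inf_z\Big\{\mathtt{fp}_g(z)+\frac4W\|v_\pi(g)-z\|_P\Big\}.$$
By (8), $\mathtt{fp}_g(v_\pi^+(g))\le\Phi_\pi(g)\le\mathtt{fp}_g(v_\pi(g))$.

We claim that $\Phi_\pi$ is Lipschitz with a constant independent of the plan's length $t$. From (1), the step condition and $P\preceq2H^{-1}$,
$$\|J_gz-J_{g'}z\|_P\le3\sqrt{2B}\,\|g-g'\|.$$
The run for $g'$ has defects of norm at most $B\|g-g'\|$ as a sequence for $g$. Stability gives
$$\|v_\pi(g)-v_\pi(g')\|_P\le\sqrt{2B}\,B\Lambda t\,\|g-g'\|.$$
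Since $t/W\le1/\beta$, the function $\Phi_\pi$ is Lipschitz with constant $L_0=10B^{3/2}\Lambda/\beta$.

The difference $\Phi_\pi(g')-\Phi_\pi(g)$ thus has mean zero and is a $\sqrt2L_0\sigma$-Lipschitz function of a standard Gaussian vector. By Gaussian concentration [26], it exceeds $s>0$ with probability at most $\exp(-s^2/(4L_0^2\sigma^2))$. Taking $s=2L_0\sigma\sqrt{\log(|\mathcal P|/\delta)}$ and a union bound over $\mathcal P$ completes the proof. ∎
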